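# The critical moment of progressive hedging for strongly monotone stochastic variational inequalities with stagewise constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theory of progressive hedging is stated in a mean-square norm, which allows an error of order $p^{-1/2}$ in a scenario of probability $p$. We determine which higher moments of the error can be bounded uniformly over all finite scenario trees, whatever the numbers of stages and variables. The scenario mappings are assumed $\mu$-strongly monotone and $L$-Lipschitz with $\mu<L$, and the constraints stagewise and nonanticipative, as in complementarity problems. For every proximal parameter and $q\ge2$, the error accumulated over all iterations is bounded in $L^q$ by a tree-independent multiple of the initial error if and only if $q<2L/(L-\mu)$. Here the initial error is measured from the solution and a canonical multiplier. At the critical exponent a weak-type bound survives: a bounded initial error causes an error $O(p^{-(1-\mu/L)/2})$ in a scenario of probability $p$, and this exponent is optimal. For gradient mappings, $\mu/L$ improves to $2\sqrt{\mu L}/(\mu+L)$. The same threshold governs the solutions themselves, for which we find the best Lipschitz constant in $L^q$.

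## 1 Introduction

A solution to a multistage stochastic problem prescribes decisions in every scenario. The ones carried out belong to the scenario that occurs, however improbable it was. Algorithms are nevertheless judged by averages. The progressive hedging algorithm was introduced in [1] for convex stochastic programming and extended by Rockafellar and Sun [2] to the monotone stochastic variational inequalities of [3]. It converges in a norm that weights each scenario by its probability. In a scenario of probability $p$ this bounds the error only by a multiple of $p^{-1/2}$, and $p$ may be exponentially small in the number of stages. How wrong can the algorithm really be in such a scenario?

The analysis in [2] rests on Spingarn's partial inverse [4]. Later work has weakened monotonicity [5,6] and allowed variable metrics and inexact subproblems [7], but its estimates remain in Hilbert norms. So do the contraction estimates for the underlying Douglas–Rachford iteration [8,9]. As for the solutions, Chen, Sun and Xu [10] studied the regularity of two-stage linear complementarity problems, and Shin, Na and Anitescu [11] proved conditional mean-square perturbation bounds for multistage linear-quadratic control. We know of no published bound on moments of order greater than two for progressive hedging that is uniform in the horizon.

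Here we answer the question for strongly monotone Lipschitz mappings under stagewise constraints. There is an explicit exponent $q_*>2$, independent of the proximal parameter, below which the algorithm controls the moments of order $q\ge2$ uniformly in the tree. At $q_*$ it controls only the tail (Theorem 2), and the exponent cannot be improved even for linear complementarity problems (Theorem 5). Theorems 1 and 4 give the corresponding facts about solutions. Theorem 3 gives a tree-independent linear rate in $L^q$ when there are no constraints.

The phenomenon is an analog of Meyers' higher integrability for elliptic equations [12]. Our exponent has the same form as Astala's for quasiconformal mappings [13], and the condition $q<q_*$ resembles $p$-ellipticity [14]. None of those results is used. We do borrow three classical devices: testing with powers of a running sum, as in martingale theory [15]; Minty's change of variables [16]; and extremal filtrations of the kind that show Doob's inequality to be sharp [17]. The main new step is to compare the algorithm, scenario by scenario, with an auxiliary iteration that is entirely nonanticipative.

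We adopt the framework of [2]. There is a finite set $\Xi$ of scenarios $\xi=(\xi_1,\dots,\xi_N)$ with probabilities $p(\xi)>0$. The space $\mathcal L$ consists of the functions $x=(x_1,\dots,x_N):\Xi\to\mathbb R^{n_1}\times\dots\times\mathbb R^{n_N}=\mathbb R^n$. With $|\cdot|$ the Euclidean norm, put
$$\|x\|_q=(E|x(\xi)|^q)^{1/q},\qquad \|x\|_\infty=\max_\xi|x(\xi)|.$$
Call an object *known at stage $k$* if it depends only on $\xi_1,\dots,\xi_{k-1}$, and let $E_k$ be the conditional expectation given these. The subspace $\mathcal N$ consists of the $x$ with each $x_k$ known at stage $k$, and $\mathcal M$ is its orthogonal complement. Thus $(P_{\mathcal N}x)_k=E_kx_k$ and $P_{\mathcal M}=I-P_{\mathcal N}$.

Given sets $C(\xi)$ and mappings $F(\cdot,\xi)$, let $\mathcal C=\{x\mid x(\xi)\in C(\xi)\ \forall\xi\}$ and $\mathcal F(x)(\xi)=F(x(\xi),\xi)$. The problem is to find $x$ with
$$-\mathcal F(x)\in N_{\mathcal C\cap\mathcal N}(x).\tag{1.1}$$
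Throughout we fix $0<\mu<L$ and assume the following.

**(A1)** $C(\xi)=C_1(\xi)\times\dots\times C_N(\xi)$, where $C_k(\xi)\subset\mathbb R^{n_k}$ is nonempty, closed, convex and known at stage $k$.

**(A2)** Each $F(\cdot,\xi):\mathbb R^n\to\mathbb R^n$ is $\mu$-strongly monotone and $L$-Lipschitz.

The stochastic complementarity problems of [2], where $C(\xi)=\mathbb R^n_+$, satisfy (A1). The mappings may couple the stages arbitrarily. Alongside this *general case* we treat the *gradient case* of stochastic programming, in which each $F(\cdot,\xi)$ is also a gradient. Define
$$(\ell,c)=\Big(L,\ \frac\mu L\Big)\ \text{ in the general case},\qquad(\ell,c)=\Big(\sqrt{\mu L},\ \frac{2\sqrt{\mu L}}{\mu+L}\Big)\ \text{ in the gradient case},$$
and
$$q_*=\frac2{1-c}.\tag{1.2}$$
In both cases, $u=x-x'$ and $f=F(x,\xi)-F(x',\xi)$ satisfy
$$u\cdot f\ge\tfrac c2\big(\ell|u|^2+\ell^{-1}|f|^2\big).\tag{1.3}$$
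This is immediate in the general case. In the gradient case it is [18, Theorem 2.1.12], and it can be rewritten as
$$\big|f-\tfrac{L+\mu}2u\big|\le\tfrac{L-\mu}2|u|.\tag{1.4}$$

By strong monotonicity, (1.1) has a unique solution $\bar x$. Under (A1) the decision at each node of the tree can be varied independently of the others, so (1.1) says that $\bar x\in\mathcal N$ and
$$\bar n_k:=-E_k\mathcal F_k(\bar x)\in N_{C_k}(\bar x_k),\qquad k=1,\dots,N.\tag{1.5}$$
Hence $\bar w=-P_{\mathcal M}\mathcal F(\bar x)$ is a multiplier for nonanticipativity: $-\mathcal F(\bar x)-\bar w=\bar n\in N_{\mathcal C}(\bar x)$. We call it the *canonical* multiplier. There may be others, but for this one the normal vector $\bar n$ is nonanticipative, which will be essential.

The letter $K$ denotes finite constants that may change from line to line. They never depend on $N$, the $n_k$, $\Xi$ or the probabilities.

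## 2 Moments of solutions

Conditions such as (1.5) are unaffected when stage $k$ is multiplied by a nonnegative weight known at stage $k$. We look for weights that imitate the factor $|x|^{q-2}$, which is not known until the end. For $q\ge2$ and $0<T\le\infty$ put
$$\psi(s)=\int_0^s\tfrac q2\min\{t,T\}^{q/2-1}\,dt,\qquad\tau_q=\frac{q-2}{2\sqrt{q-1}}.$$
Then $\psi(s)\le s^{q/2}$, with equality for $s\le T$. We interpret $\psi(s)/s$ as $\psi'(0)$ at $s=0$. The number $\tau_q$ increases with $q$, and
$$\tau_*:=\tau_{q_*}=c/\sqrt{1-c^2}.$$

**Lemma 1** (nonanticipative weights) *Let $X_1,\dots,X_N\ge0$, $s_k=X_1^2+\dots+X_k^2$, $s_0=0$ and $S=s_N$. Let $d_k$ be the average of $\psi'$ over $[s_{k-1},s_k]$, or $\psi'(s_k)$ if $X_k=0$. Then $d_k$ depends only on $X_1,\dots,X_k$, and*
$$0\le d_k\le\frac q2\,\frac{\psi(S)}S,\qquad\sum_kd_kX_k^2=\psi(S),\qquad\sum_kd_k^2X_k^2\le(1+\eta\tau_q^2)\frac{\psi(S)^2}S.\tag{2.1}$$
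*Here $\eta=\eta(S)\in(0,1]$ equals $1$ for $S\le T$ and is at most $3/4$ for $S\ge2T$.*

*Proof* The first assertion in (2.1) follows from $d_k\le\psi'(S)$ and $S\psi'(S)\le\frac q2\psi(S)$. The second is a telescoping sum. By Jensen's inequality, $\sum_kd_k^2X_k^2\le\int_0^S(\psi')^2$. For $S\le T$ this integral equals
$$\frac{q^2}{4(q-1)}S^{q-1}=(1+\tau_q^2)\frac{\psi(S)^2}S.$$
For $S>T$, rescale to $T=1$ and write $S=1+h$. Then $\psi(S)=1+qh/2$ and
$$S\int_0^S(\psi')^2-\psi(S)^2=\tfrac{q^2}4(1+h)\big(\tfrac1{q-1}+h\big)-\big(1+\tfrac{qh}2\big)^2=\tau_q^2(1+qh).$$
So we may take $\eta=(1+qh)/(1+qh/2)^2$. This decreases in $qh$ and equals $3/4$ at $qh=2$. □

For $u\in\mathcal N$, apply the lemma in each scenario with $X_k=|u_k|$ and write $Du=(d_1u_1,\dots,d_Nu_N)$. Then
$$Du\in\mathcal N,\qquad Du\cdot u=\psi(|u|^2),\qquad|Du|\le(1+\tau_q^2)^{1/2}|u|^{q-1}.\tag{2.2}$$
Taking $T=\infty$ and $u=P_{\mathcal N}y$ gives $E|u|^q=E[Du\cdot y]$. Hölder's inequality then yields Stein's inequality [19] in the form we need:
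$$\|P_{\mathcal N}y\|_q\le(1+\tau_q^2)^{1/2}\|y\|_q\qquad(2\le q<\infty).\tag{2.3}$$

Define
$$m(\tau)=\mu-\tau\sqrt{L^2-\mu^2}\ \ \text{(general case)},\qquad m(\tau)=\tfrac{L+\mu}2-\tfrac{L-\mu}2\sqrt{1+\tau^2}\ \ \text{(gradient case)}.$$
In both cases $m$ is strictly decreasing on $[0,\infty)$ and $m(\tau_*)=0$.

**Theorem 1** (moments and tails of solutions) *Assume (A1) and (A2). Let $x'$ solve (1.1) with $\mathcal F$ replaced by $\mathcal F+b$, where $b\in\mathcal L$. Then*
$$\|\bar x-x'\|_q\le\Lambda_q\|b\|_q\quad\text{for }2\le q<q_*,\qquad\text{where }\Lambda_q=\frac{(1+\tau_q^2)^{1/2}}{m(\tau_q)}.\tag{2.4}$$
*Moreover, with $K$ depending only on $\mu$ and $L$,*
$$\operatorname{Prob}\{|\bar x-x'|\ge t\}\le\big(K\|b\|_\infty/t\big)^{q_*}\quad\text{for all }t>0.\tag{2.5}$$

*Proof* Let $u=\bar x-x'$, $f=\mathcal F(\bar x)-\mathcal F(x')$ and $2\le q\le q_*$. By (1.5) for both problems and the monotonicity of normal cones, $u_k\cdot E_k(f_k-b_k)\le0$. Multiplying by $d_k$, summing and taking expectations gives $E[Du\cdot f]\le E[Du\cdot b]$.

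Consider a scenario with $S=|u|^2>0$. By (2.1), $Du=(\psi(S)/S)(u+y)$ with $y\perp u$ and $|y|\le\sqrt\eta\,\tau_q|u|$. We have
$$(u+y)\cdot f\ge m(|y|/|u|)\,|u|^2.\tag{2.6}$$
Indeed, in the general case the component of $f$ along $u$ is at least $\mu|u|$, so the orthogonal component has length at most $\sqrt{L^2-\mu^2}\,|u|$. In the gradient case (2.6) follows from (1.4). Together with (2.2) this gives
$$E\big[\psi(S)\,m(\sqrt\eta\,\tau_q)\big]\le(1+\tau_q^2)^{1/2}E\big[|u|^{q-1}|b|\big].\tag{2.7}$$
For $q<q_*$ and $T=\infty$, Hölder's inequality turns (2.7) into (2.4).

Now take $q=q_*$ and $T=t^2/2$. The integrand on the left of (2.7) is nonnegative, and it is at least $T^{q_*/2}m(\sqrt3\,\tau_*/2)>0$ where $|u|\ge t$. The right side is at most $K\|b\|_\infty^{q_*}$, by (2.4) with the exponent $\max\{2,q_*-1\}$. This proves (2.5). □

Any $x^\circ\in\mathcal C\cap\mathcal N$ solves the problem perturbed by $b=-\mathcal F(x^\circ)$. The theorem therefore bounds $\bar x-x^\circ$ in terms of the data $\mathcal F(x^\circ)$.

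Assumption (A1) cannot simply be dropped. Take two scalar stages and $F(x,\xi)=\mu(x_1-1,x_2)$. Let $C(\xi)=\mathbb R_+^2$, except that $x_2\ge tx_1$ is also required in one scenario of probability $t^{-2}$. Then $\bar x_1=1/2$, and $\bar x_2=t/2$ in that scenario. So $\|\bar x\|_q\to\infty$ as $t\to\infty$ for every $q>2$, although $0$ is feasible and $|F(0,\xi)|=\mu$.

## 3 Progressive hedging

We study the algorithm of [2] without modification.

**Progressive hedging algorithm.** Fix $r>0$ and start from any $x^0\in\mathcal N$ and $w^0\in\mathcal M$. In iteration $\nu$, find for each scenario the unique $\hat x^\nu(\xi)$ with
$$-F(\hat x^\nu(\xi),\xi)-w^\nu(\xi)-r[\hat x^\nu(\xi)-x^\nu(\xi)]\in N_{C(\xi)}(\hat x^\nu(\xi)),\tag{3.1}$$
and put $x^{\nu+1}=P_{\mathcal N}\hat x^\nu$ and $w^{\nu+1}=w^\nu+rP_{\mathcal M}\hat x^\nu$.

With $\bar w$ the canonical multiplier, we measure the current error and the accumulated error by
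$$z^\nu=x^\nu-\bar x-\tfrac1r(w^\nu-\bar w),\qquad R(\xi)=\Big(\sum_{\nu\ge0}\big(|\hat x^\nu(\xi)-\bar x(\xi)|^2+|x^{\nu+1}(\xi)-\bar x(\xi)|^2\big)\Big)^{1/2}.$$
The quantity $\|z^\nu\|_2^2$ is the distance expression of [2, (2.13)], taken relative to $(\bar x,\bar w)$.

The proof of Theorem 1 does not apply directly, because $\hat x^\nu$ is not nonanticipative and so cannot be used to build the weights. The next lemma shows that a nonanticipative surrogate is enough, even a crude one, and that nothing is lost in the exponent.

**Lemma 2** (nonanticipative surrogates) *Let $\theta=(1-c)/(1+c)$. Let $h_k,G_k,X_k$ $(k=1,\dots,N)$ and $e$ be nonnegative functions on $\Xi$, with $X_k$ known at stage $k$. Suppose that*
$$|h_k-X_k|\le G_k,\qquad E_kh_k^2\le E_kG_k^2,\qquad\sum_kG_k^2\le\theta\sum_kh_k^2+e^2.\tag{3.2}$$
*Then $h=(h_1,\dots,h_N)$ satisfies $\|h\|_q\le K\|e\|_q$ for $2\le q<q_*$, with $K$ depending only on $c$ and $q$. Also $\operatorname{Prob}\{|h|>t\}\le(K\|e\|_\infty/t)^{q_*}$ for all $t>0$, with $K$ depending only on $c$.*

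*Proof* Let $2\le q\le q_*$, form the weights $d_k$ from the $X_k$, and put
$$\lambda=\frac{q_*}2\,\frac{\psi(S)}S,\qquad S=|X|^2.$$
By (2.1), $\lambda\ge d_k$. In a scenario with $\lambda>0$, the first condition in (3.2) gives
$$\begin{aligned}d_k(h_k^2-G_k^2)+\lambda(G_k^2-\theta h_k^2)&\ge(d_k-\theta\lambda)h_k^2+(\lambda-d_k)(h_k-X_k)^2\\&\ge\frac{(\lambda-d_k)(d_k-\theta\lambda)}{\lambda(1-\theta)}X_k^2.\end{aligned}$$
The last step minimizes a quadratic in $h_k$ whose leading coefficient is $\lambda(1-\theta)$. Next we use (2.1) and the identities
$$(1+\theta)\frac{q_*}2=\frac2{1-c^2},\qquad\theta\frac{q_*^2}4=\frac1{1-c^2}=1+\tau_*^2,\qquad(1-\theta)\frac{q_*}2=\frac{2c}{1-c^2}.$$
They give
$$\sum_k(\lambda-d_k)(d_k-\theta\lambda)X_k^2=(1+\theta)\lambda\psi(S)-\theta\lambda^2S-\sum_kd_k^2X_k^2\ge(\tau_*^2-\eta\tau_q^2)\frac{\psi(S)^2}S.$$
Summing over $k$ and applying the third condition in (3.2), we obtain
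$$\sum_kd_k(h_k^2-G_k^2)+\lambda e^2\ge\frac{1-c^2}{2c}(\tau_*^2-\eta\tau_q^2)\,\psi(S).$$
This also holds when $\lambda=0$, because then $S=0$ and all $d_k=0$.

Since $d_k\ge0$ is known at stage $k$, the sum on the left has nonpositive expectation by the second condition in (3.2). Also $\lambda\le\frac{q_*}2|X|^{q-2}$. Therefore
$$E\big[(\tau_*^2-\eta\tau_q^2)\psi(S)\big]\le K_0\,E\big[e^2|X|^{q-2}\big],\qquad K_0=\frac{c\,q_*}{1-c^2}.\tag{3.3}$$
For $q<q_*$ and $T=\infty$, Hölder's inequality gives
$$\|X\|_q^2\le\frac{K_0}{\tau_*^2-\tau_q^2}\|e\|_q^2.\tag{3.4}$$
For $q=q_*$ and $T=t^2/2$, the left side of (3.3) is at least $\frac14\tau_*^2T^{q_*/2}\operatorname{Prob}\{|X|\ge t\}$. The right side is at most $K\|e\|_\infty^{q_*}$, by (3.4) with the exponent $\max\{2,q_*-2\}$.

Both assertions thus hold for $X$. They pass to $h$ because $|h|\le|X|+|G|\le|X|+\sqrt\theta\,|h|+e$ and $\theta<1$. □

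**Theorem 2** (moments and tails of progressive hedging) *Assume (A1) and (A2). For every $r>0$ and every starting pair,*
$$\|R\|_q\le K\sqrt{r/\ell}\;\|z^0\|_q\quad\text{for }2\le q<q_*,\tag{3.5}$$
*with $K$ depending only on $c$ and $q$. Moreover, with $K$ depending only on $c$,*
$$\operatorname{Prob}\{R>t\}\le\big(K\sqrt{r/\ell}\;\|z^0\|_\infty/t\big)^{q_*}\quad\text{for all }t>0.\tag{3.6}$$
*In particular, in every scenario,*
$$R(\xi)\le K\sqrt{r/\ell}\;\|z^0\|_\infty\;p(\xi)^{-(1-c)/2}.\tag{3.7}$$

*Proof* Put $u^\nu=\hat x^\nu-\bar x$, $f^\nu=\mathcal F(\hat x^\nu)-\mathcal F(\bar x)$ and $v^\nu=z^\nu-u^\nu$. Define
$$B_k(u)=N_{C_k}(\bar x_k+u)-\bar n_k.$$
By (A1) and (1.5), $B_k$ is maximal monotone, is known at stage $k$, and has $0\in B_k(0)$. The algorithm reads
$$rv_k^\nu-f_k^\nu\in B_k(u_k^\nu),\qquad z^{\nu+1}=P_{\mathcal N}u^\nu+P_{\mathcal M}v^\nu=v^\nu+a^\nu,\tag{3.8}$$
where $a^\nu=P_{\mathcal N}(u^\nu-v^\nu)\in\mathcal N$. Below, sums over $\nu$ run over the first $V$ iterations, with $V$ finite and arbitrary.

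We first record the usual descent estimate, one stage at a time. By (3.8),
$$E_k|z_k^{\nu+1}|^2\le E_k|u_k^\nu|^2+E_k|v_k^\nu|^2=E_k|z_k^\nu|^2-2E_k[u_k^\nu\cdot v_k^\nu].$$
Since $0\in B_k(0)$, we have $u_k^\nu\cdot f_k^\nu\le r\,u_k^\nu\cdot v_k^\nu$. Hence
$$E_k\sum_\nu u_k^\nu\cdot f_k^\nu\le\tfrac r2E_k|z_k^0|^2.\tag{3.9}$$

Next we construct the surrogate. Keep the inputs $a^\nu$ produced by the actual iteration, but start from zero and replace $f$ by $\ell u$. That is, put $\tilde z^0=0$ and define recursively
$$\tilde u^\nu+\tilde v^\nu=\tilde z^\nu,\qquad r\tilde v_k^\nu-\ell\tilde u_k^\nu\in B_k(\tilde u_k^\nu),\qquad\tilde z^{\nu+1}=\tilde v^\nu+a^\nu.\tag{3.10}$$
Explicitly, $\bar x_k+\tilde u_k^\nu$ is the projection of $\bar x_k+(r\tilde z_k^\nu+\bar n_k)/(r+\ell)$ onto $C_k$. The stages do not interact in (3.10), so induction shows that $\tilde u^\nu\in\mathcal N$.

Let $\delta u=u-\tilde u$, and define $\delta v$ and $\delta z$ likewise. The inputs cancel, leaving $\delta z^{\nu+1}=\delta v^\nu$ and $\delta z^0=z^0$. In each scenario and stage, then,
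$$|\delta z_k^{\nu+1}|^2\le|\delta z_k^\nu|^2-2\,\delta u_k^\nu\cdot\delta v_k^\nu.$$
The monotonicity of $B_k$ gives $\delta u_k^\nu\cdot(f_k^\nu-\ell\tilde u_k^\nu)\le r\,\delta u_k^\nu\cdot\delta v_k^\nu$. Summing, we get an estimate with no expectation in it:
$$\sum_\nu\delta u_k^\nu\cdot(f_k^\nu-\ell\tilde u_k^\nu)\le\tfrac r2|z_k^0|^2.\tag{3.11}$$

Write $[y]=(\sum_\nu|y^\nu|^2)^{1/2}$ for a sequence of vectors, and set
$$h_k=[\ell u_k+f_k],\quad g_k=[\ell u_k-f_k],\quad X_k=[2\ell\tilde u_k],\quad G_k^2=g_k^2+2\ell r|z_k^0|^2,\quad e^2=2\ell r|z^0|^2.$$
We verify the three conditions in (3.2). For the first, observe that
$$\ell u_k+f_k-2\ell\tilde u_k=\ell\,\delta u_k+(f_k-\ell\tilde u_k),\qquad\ell u_k-f_k=\ell\,\delta u_k-(f_k-\ell\tilde u_k).$$
By (3.11), therefore, $[\ell u_k+f_k-2\ell\tilde u_k]\le G_k$, and the triangle inequality gives $|h_k-X_k|\le G_k$. The second condition is (3.9), because $h_k^2-g_k^2=4\ell\sum_\nu u_k^\nu\cdot f_k^\nu$. The third holds because (1.3) is equivalent to $|\ell u-f|^2\le\theta|\ell u+f|^2$.

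Lemma 2 now applies. Since $u^\nu\cdot f^\nu\ge0$, we have $\ell[u]\le|h|$. So (3.5) and (3.6) hold with $[u]$ in place of $R$.

It remains to treat $x^{\nu+1}-\bar x=P_{\mathcal N}u^\nu$. Regard $(u_k^\nu)_{\nu<V}$ as a single vector belonging to stage $k$. Then (2.3) transfers the $L^q$ bound from $[u]$ to $[P_{\mathcal N}u]$. The tail bound transfers by Marcinkiewicz's argument: split $u$ according to whether $[u]>t$, and apply (2.3) with exponent $2$ to the large part and exponent $2q_*$ to the small part.

Letting $V\to\infty$ proves (3.5) and (3.6). Letting $t\uparrow R(\xi)$ in (3.6) gives (3.7). □

The theorem can also be stated in terms of the data. Start from $x^0\in\mathcal C\cap\mathcal N$ and $w^0=0$. Then (2.4) and (2.3) bound $\bar x-x^0$ and $\bar w$, and we obtain
$$\|R\|_q\le K\|\mathcal F(x^0)\|_q\qquad(2\le q<q_*),$$
with $K$ depending only on $\mu,L,r,q$.

Without constraints the multipliers are controlled as well, and an argument of Datko's type [20] yields a linear rate.

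**Theorem 3** (linear convergence in $L^q$) *Assume (A2) and $C(\xi)=\mathbb R^n$. For $r>0$ and $2\le q<q_*$ there is $A>1$, depending only on $\mu,L,r,q$, such that*
$$\|z^\nu\|_q^q\le A(1-1/A)^\nu\|z^0\|_q^q\quad\text{for all }\nu.$$

*Proof* Here $z^\nu=u^\nu+f^\nu/r$, so $|z^\nu|\le(1+L/r)|u^\nu|$. Apply (3.5) to the algorithm restarted at iteration $j$. Since $q\ge2$,
$$\sigma_j:=\sum_{\nu\ge j}\|z^\nu\|_q^q\le E\Big(\sum_{\nu\ge j}|z^\nu|^2\Big)^{q/2}\le A\|z^j\|_q^q$$
for a suitable $A>1$. Thus $\sigma_{j+1}=\sigma_j-\|z^j\|_q^q\le(1-1/A)\sigma_j$, and the claim follows. □

## 4 Application to stochastic complementarity problems

We now specialize to the stochastic linear complementarity problem of [2], in which
$$C(\xi)=\mathbb R^n_+,\qquad F(x,\xi)=M(\xi)x+b(\xi).$$
Call $M$ *admissible* if $x\mapsto Mx$ satisfies (A2) and, in the gradient case, $M$ is symmetric. Theorems 1 and 2 apply whenever all $M(\xi)$ are admissible. We show that their exponent is optimal already within this class.

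**Theorem 4** (sharpness for solutions) *The following hold in both the general case and the gradient case.*

*(a) For every $t_0>1$ there is a stochastic linear complementarity problem with admissible matrices and a deterministic vector $b$, $|b|\le\ell$, whose solution $x^b$ satisfies $P_{\mathcal N}(Mx^b+b)=0$ and*
$$\operatorname{Prob}\{|x^b|\ge ct/2\}\ge\tfrac c4\,t^{-q_*}\qquad(1\le t\le t_0).\tag{4.1}$$
*It has a scenario $\xi$ with $|x^b(\xi)|\ge ct_0/2$ and $\frac c4t_0^{-q_*}\le p(\xi)\le\frac1ct_0^{-q_*}$. In particular, $\|x^b\|_q\to\infty$ as $t_0\to\infty$ for every $q\ge q_*$.*

*(b) For $2\le q<q_*$, the constant $\Lambda_q$ in (2.4) is the smallest one valid for all such complementarity problems.*

*Proof* Both parts use the same tree. Fix $q>2$, $\rho>1$ and $N\ge2$. The scenarios are labeled $j=1,\dots,N$, with $\xi_k=1$ if $j>k$ and $\xi_k=0$ otherwise. Thus $\min\{j,k\}$ is what is known at stage $k$. Take $n_1=2$ and $n_k=1$ for $k\ge2$.

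Define $x,e\in\mathcal N$ as follows. For $k\ge2$, let $x_k(j)=\rho^k$ and $e_k(j)=\rho^{(q-1)k}$ if $j\ge k$, and let both vanish if $j<k$. Choose $x_1\in\mathbb R^2_+$ and $e_1\in\mathbb R^2$ with the same Gram matrix as the sequences $(\rho^i)_{i\le1}$ and $(\rho^{(q-1)i})_{i\le1}$, indexed by the integers. Then
$$|x(j)|^2=\frac{\rho^{2j}}{1-\rho^{-2}},\qquad x(j)\cdot e(j)=\frac{\rho^{qj}}{1-\rho^{-q}},\qquad|e(j)|^2=\frac{\rho^{(2q-2)j}}{1-\rho^{2-2q}}.$$
So the angle $\beta$ between $x(j)$ and $e(j)$ does not depend on $j$. As $\rho\downarrow1$ we have $\cos^2\beta\to4(q-1)/q^2$, that is, $\sin\beta\to1-2/q$ and $\tan\beta\to\tau_q$.

Let $\pi_j=(1-\rho^{-q})\rho^{-q(j-1)}$ for $j<N$ and $\pi_N=\rho^{-q(N-1)}$, so that $\sum_{j\ge k}\pi_j=\rho^{-q(k-1)}$. Put
$$y(j)=x(j)-\gamma_j\rho^{(2-q)j}e(j),\qquad\gamma_j=\frac{1-\rho^{2-2q}}{1-\rho^{-q}}>1\ \ (j<N),\qquad\gamma_N=1.$$
For $j<N$, $y(j)$ is the component of $x(j)$ orthogonal to $e(j)$. For $j=N$, it lies on the segment between that component and $x(N)$. Hence, for all $j$,
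$$\omega_j:=\frac{|y(j)|}{|x(j)|}\in[\sin\beta,1],\qquad x(j)\cdot y(j)\ge\sin\beta\,|x(j)|\,|y(j)|.\tag{4.2}$$
A geometric sum gives $\sum_{j\ge k}\pi_j\gamma_j\rho^{(2-q)j}=\rho^{q+(2-2q)k}$. It follows that
$$\sum_{j\ge k}\pi_jy_k(j)=0\quad(k\ge2),\qquad\sum_j\pi_jy_1(j)=x_1-\rho^{2-q}e_1.\tag{4.3}$$
Also $y_k(j)=0$ for $j<k$. Let $y^\circ=(x_1-\rho^{2-q}e_1,0,\dots,0)\in\mathbb R^n$. The formulas for the norms show that $|y^\circ|\le2|x_1|$.

(a) Choose $q>q_*$ with $t_0^{q-q_*}\le2$. Since $1-2/q>c$, we can choose $\rho$ with $\sin\beta\ge c$ and $\rho^q\le2$. Let $N$ be least with $\rho^{N-1}\ge t_0$. Give scenario $j$ the probability $p_j=\pi_j\omega_j/Z$, where $Z=\sum_j\pi_j\omega_j\in[c,1]$. Then $c\pi_j\le p_j\le\pi_j/c$.

The vector $f(j)=\ell y(j)/\omega_j$ has length $\ell|x(j)|$, and by (4.2) its angle with $x(j)$ has cosine at least $c$. So there is an admissible $M(j)$ with $M(j)x(j)=f(j)$. In the general case, take $L$ times the rotation in the plane of $x(j)$ and $f(j)$ that aligns them. In the gradient case, the pair $(x(j),f(j))$ satisfies (1.3) and hence (1.4). We can then take $\frac{L+\mu}2I+sH$, with $H$ a Householder reflection and $0\le s\le\frac{L-\mu}2$.

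Put $b=-\ell y^\circ/Z$. Since $p_jf(j)=\ell\pi_jy(j)/Z$, (4.3) gives $P_{\mathcal N}(Mx+b)=0$. As $x\ge0$, it solves the complementarity problem. Multiply $x$ and $b$ by $c/(2|x_1|)$. Then $|b|\le\ell$, and the solution has $|x^b(j)|=c\rho^{j-1}/2$.

For $1\le t\le t_0$, let $k$ be least with $\rho^{k-1}\ge t$. Then
$$\operatorname{Prob}\{|x^b|\ge ct/2\}\ge c\rho^{-q(k-1)}\ge c(\rho t)^{-q}\ge\tfrac c4t^{-q_*}.$$
The scenario $j=N$ has the stated properties. Integrating (4.1) shows that $\|x^b\|_{q_*}^{q_*}$ grows at least like $\log t_0$.

(b) For $q=2$ we have $\Lambda_2=1/\mu$, which is attained by $M=\mu I$. For $2<q<q_*$, use the tree above with the probabilities $\pi_j$.

Equality in (2.6) is attained by an admissible matrix. In the general case it is $L$ times the rotation of $u$ away from $u+y$ through the angle $\arccos(\mu/L)$. In the gradient case it is $\frac{L+\mu}2I+\frac{L-\mu}2H$, with $H$ the reflection taking $u$ to the direction of $-(u+y)$.

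Choose such an $M(j)$ for $u=x(j)$ and $u+y$ a positive multiple of $e(j)$. For $j<N$ we then have
$$M(j)x(j)=\varepsilon|x(j)|\frac{e(j)}{|e(j)|}+s\,y(j),\qquad\varepsilon=m(\tan\beta)\cos\beta,$$
where $s$ does not depend on $j$ or $N$. For all $j$, put $b(j)=s(y(j)-y^\circ)-M(j)x(j)$. By (4.3), $x$ solves the problem with this $b$, while $0$ solves the problem with $b=0$.

The terms $\pi_j|x(j)|^q$ are equal for $j<N$, and the last term is a fixed multiple of them. Thus, as $N\to\infty$, $\|x\|_q\to\infty$ and $\|b\|_q\le|\varepsilon|\,\|x\|_q+O(1)$. Any valid constant is therefore at least $1/|\varepsilon|$, which tends to $\Lambda_q$ as $\rho\downarrow1$. □

Theorems 1 and 4 have a consequence for the risk of a risk-neutral optimum. In the gradient case write $F=\nabla g$, and suppose that $g(x^\circ(\xi),\xi)=0$ and $\|\mathcal F(x^\circ)\|_\infty\le1$ at some $x^\circ\in\mathcal C\cap\mathcal N$. With $u=\bar x-x^\circ$, the optimal cost $g(\bar x(\xi),\xi)$ lies between $\frac\mu2|u|^2-|u|$ and $\frac L2|u|^2+|u|$. Its variance is therefore bounded uniformly over all such problems exactly when $q_*>4$, that is, when $L/\mu<7+4\sqrt3$.

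Heavy tails of solutions do not by themselves contradict (3.5), whose right side already involves $\bar x$. A further argument is needed for the algorithm.

**Theorem 5** (sharpness for progressive hedging) *Fix $r>0$ and either of the two cases. Consider stochastic linear complementarity problems with admissible matrices.*

*(a) If $q\ge q_*$, no constant $K$ makes $\|R\|_q\le K\|z^0\|_q$ hold for all such problems and starting pairs.*

*(b) There is $\alpha>0$, depending only on $\mu,L,r$, for which one can find such problems, starting pairs with $\|z^0\|_\infty\le1$, and scenarios $\xi$ of arbitrarily small probability with*
$$\sup_\nu|x^\nu(\xi)-\bar x(\xi)|\ge\alpha\,\frac{p(\xi)^{-(1-c)/2}}{\log(1/p(\xi))}.$$
*In particular, for $q>q_*$ even $\sup_\nu\|x^\nu-\bar x\|_q$ has no uniform bound in terms of $\|z^0\|_\infty$.*

*Proof* It suffices to treat the unconstrained problem with $\mathcal F(x)=Mx$, for which $\bar x=\bar w=0$. To see this, note that its iterates from a given start are bounded, by Theorem 3. For a large enough constant vector $\bar x>0$, their translates by $\bar x$ are positive. These translates are then the iterates for the complementarity problem with $\mathcal F(x)=M(x-\bar x)$, and the errors are the same.

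Take $M$, $b$ and $x^b$ from Theorem 4(a). Run the algorithm on the homogeneous unconstrained problem from $x^0=-b/r\in\mathcal N$ and $w^0=0$. By Theorem 3 with $q=2$, and because $|u^\nu|\le|z^\nu|$, the sum $U=\sum_{\nu\ge0}u^\nu$ converges. Here $v^\nu=Mu^\nu/r$, so summing the recursion in (3.8) gives
$$P_{\mathcal M}U+r^{-1}P_{\mathcal N}MU=z^0=-b/r.$$
Thus $U\in\mathcal N$ and $P_{\mathcal N}(MU+b)=0$. By uniqueness,
$$x^b=\sum_{\nu\ge0}u^\nu=\sum_{\nu\ge1}x^\nu.\tag{4.4}$$

Suppose the estimate in (a) held for some $q\ge q_*$. The proof of Theorem 3 would then give geometric decay of $\|z^\nu\|_q$, with constants independent of $t_0$. By (4.4), $\|x^b\|_q$ would stay bounded as $t_0\to\infty$, contradicting Theorem 4(a).

For (b), let $\xi$ be the scenario singled out in Theorem 4(a), and let $p=p(\xi)$. Then $p\to0$ as $t_0\to\infty$, and
$$|x^b(\xi)|\ge\tfrac c2(c/4)^{1/q_*}p^{-1/q_*}.$$
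We have $|x^\nu(\xi)|\le p^{-1/2}\|z^\nu\|_2$. By Theorem 3, the terms of (4.4) with $\nu>K\log(1/p)$ therefore contribute at most $1$ in this scenario, for a suitable $K$ depending only on $\mu,L,r$ and all small $p$. One of the remaining terms must be at least a constant multiple of $p^{-1/q_*}/\log(1/p)$. Since $\|z^0\|_\infty\le\ell/r$ and the iteration is linear, rescaling the start proves the inequality. The last assertion follows from $\|x^\nu\|_q\ge p^{1/q}|x^\nu(\xi)|$. □

Under (A1) and (A2), then, the worst error of progressive hedging in a scenario of probability $p$ has exponent $(1-c)/2$ in place of $1/2$, and the choice of $r$ cannot change it. We have not determined whether the logarithm in Theorem 5(b) can be removed. The tree-independent linear rate of Theorem 3 is asserted only in the absence of constraints.
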